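\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{The Optimal Stabilization Rate of Linear Switched Systems\\ in the Limit of Long Input Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best exponential rate that causal state feedback can impose on a linear switched system as its known, constant input delay $D$ tends to infinity, when the future of the switching signal is unknown. The finitely many modes are arbitrary. Switching is either worst-case, between distinct minimum and maximum dwell times (arbitrary switching included), or driven by an irreducible Markov chain, with rates then taken in mean square. The limit is a min--max of open-loop Lyapunov exponents over flags of common invariant subspaces. It yields a necessary and sufficient condition for stabilization at a decay rate independent of the delay: there must be a flag in which every layer is either open-loop exponentially stable, or can be predicted and cancelled independently of the mode. A sum of linear predictor feedbacks, which never measures the mode, attains every rate above the limit at every delay. For long delays, no causal law, even a nonlinear one with access to all past modes, improves on the limit by more than $O(\ln D/D)$, and in the worst-case setting this order occurs. In particular, if the state matrices are not all equal and share no nontrivial invariant subspace, the limit is the open-loop growth rate, whatever the input matrices. The proof of the converse combines a branching argument on switching signals with an estimate derived from the Smith form of the stacked system pencil.
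\end{abstract}

\section{Introduction}

\subsection{Motivation for Studying the Limit of Long Delay}
For a linear time-invariant plant, predictor feedback recovers the delay-free decay rate however long the input delay is \cite{MO,Art}. When the plant switches among several modes, as with a vehicle that alternates between throttle and brake, the predictor depends on modes that have not yet been revealed. Katsanikakis and Bekiaris-Liberis \cite{KB} replace it by average predictors. They prove stability when the dwell time is large and the modes are close to each other, with a tolerance that shrinks as the delay grows, and they argue that some restriction on the differences among the modes is inherent to the problem.

This raises the question of what the true restriction is. Which switched systems can be compensated for every delay, as time-invariant systems can? What should their predictor be? How much can any controller achieve on the remaining systems?

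\subsection{Literature Related to Switched Systems with Input Delay}
Sufficient conditions for stabilization are available when the delay is restricted, see, e.g., \cite{VM}, or when the modes are close \cite{KB,KBecc,KBB}. Average predictors were used earlier for stochastic delays in \cite{Kong}. Under state-dependent switching an exact predictor can be constructed \cite{KBstate}, because the future modes are then determined by present data.

At a fixed delay, Riccati-type necessary and sufficient conditions for mean-square stabilization are known for discrete-time systems with multiplicative noise \cite{ZLXF} or Markov jumps \cite{HLZ}. Explicit delay bounds are known for special systems with random input gains \cite{TZW}. The Riccati equations depend on the delay, so they do not directly tell which systems pass the test at all delays. For delay-free, discrete-time switched systems, the optimal rate against adversarial switching is studied in \cite{Hu}, and \cite{PAG} characterizes arbitrarily fast stabilization by a subspace recursion. The latter is the closest result to ours in form. Structural conditions for stabilization under arbitrarily large uncertainty appear in \cite{Wei} without delay and in \cite{HA} with state delays.

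We use two classical tools: output-nulling subspaces \cite[Ch.~7]{TSH}, and the growth bounds for irreducible and block triangular switched systems \cite{Bar,Wirth,CMS}. The versions that we need are proved below. To our knowledge, the long-delay limit of the optimal rate of a general switched system has not been determined before, under either type of switching.

\subsection{Contributions}
Let $\Lambda(D)$ be the infimum of the growth exponents that causal laws can guarantee at delay $D$, so that negative values mean exponential stabilizability. For arbitrary modes, and for any dwell-time bounds $\tau_d<\bar\tau_d$, we define a number $\lambda_\star$ from the delay-free data and prove that, for all large $D$,
\[
\lambda_\star-C\,\frac{\ln D}{D}\ \le\ \Lambda(D)\ \le\ \lambda_\star .
\]

(i) The upper bound holds at every delay and is constructive. The control law is linear and time-invariant, and it uses the state but not the switching signal.

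(ii) The lower bound holds for every causal law. If $\lambda_\star>0$ and the delay is long, each law admits a single switching signal along which the closed loop is exponentially unbounded.

(iii) The same two bounds hold in mean square for switching by an irreducible Markov chain.

Thus, a decay rate independent of the delay is achievable if and only if $\lambda_\star<0$. When $\lambda_\star=0$, the achievable decay rate tends to zero. In that borderline case our results do not decide whether it stays positive, and we show by examples that both outcomes occur.

\subsection{Relation to the Average Predictor Designs of \cite{KB}}
We use the plant model and the norm of \cite{KB}, and we allow several inputs. Our results confirm that the limitation described there is real, for all causal laws and for generic families with an unstable open loop. They also show that, in the long-delay limit, it is governed by the position of the mode differences relative to the invariant subspaces and the inputs. Some unstable families with arbitrarily large differences can be stabilized at every delay, while others with arbitrarily small differences cannot.

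\subsection{Organization}
Section~\ref{s2} formulates the problem, defines $\lambda_\star$, and presents the control law. Section~\ref{s3} states and proves the main results. Section~\ref{s4} contains examples and Section~\ref{s5} concludes.

\section{Problem Formulation and Control Design}\label{s2}

\subsection{Switched Linear Systems with Input Delay}
The plant is
\begin{equation}\label{sys}
\dot X(t)=A_{\sigma(t)}X(t)+B_{\sigma(t)}U(t-D),
\end{equation}
with $X\in\R^n$, $U\in\R^m$, $D>0$, modes $1,\dots,p$, $p\ge2$, and initial data $X_0\in\R^n$, $U_0\in L^2([-D,0];\R^m)$. Fix $0\le\tau_d<\bar\tau_d\le\infty$. The set $\cS$ consists of the right-continuous signals $\sigma$ with finitely many switchings on bounded intervals, whose maximal intervals of constancy have lengths in $[\tau_d,\bar\tau_d]$. Arbitrary switching is the case $\tau_d=0$, $\bar\tau_d=\infty$.

A \emph{causal law} assigns to each triple $(X_0,U_0,\sigma)$ an input $U\in L^2_{\rm loc}([0,\infty);\R^m)$, in such a way that, for fixed initial data, signals that agree on $[0,t)$ produce inputs that agree a.e.\ on $[0,t]$. This covers every well-posed deterministic feedback of the present and past states and modes. Set
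\[
\Omega(t)=|X(t)|+\Big(\int_{t-D}^t|U(\theta)|^2d\theta\Big)^{1/2}.
\]
A rate $\gamma\in\R$ is \emph{attainable at delay $D$} if, for some causal law and some $\rho>0$,
\begin{equation}\label{rate}
\Omega(t)\le\rho e^{\gamma t}\Omega(0)\qquad\text{for all }t\ge0,\ X_0,\ U_0,\text{ and }\sigma\in\cS .
\end{equation}
We denote the infimum of the attainable rates by $\Lambda(D)\in[-\infty,\infty)$.

\subsection{Compensable Layers and the Limiting Rate}
A subspace is \emph{invariant} if every $A_i$ maps it into itself. A \emph{layer} is a quotient $V/W$ of invariant subspaces $W\subsetneq V$. Let $\Phi_\sigma(t,s)$ be the transition matrix of $\dot x=A_\sigma x$, and let $\Phi_\sigma(t)=\Phi_\sigma(t,0)$. The \emph{exponent} of a layer is
\begin{equation}\label{exp}
\lambda(V/W)=\limsup_{T\to\infty}\frac1T\ln\sup_{\sigma\in\cS}|\Phi_\sigma(T)|_{V/W},
\end{equation}
where $|\cdot|_{V/W}$ is the norm of the induced map. These exponents take finitely many values, by Lemma~\ref{growth}(ii) below.

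For invariant $W$, let $\cR(W)\supseteq W$ be the space of initial values $y(0)$ of the smooth, compactly supported pairs $(y,v)$ on $[0,\infty)$ that satisfy
\begin{equation}\label{common}
\dot y(t)-A_iy(t)-B_iv(t)\in W\qquad\text{for all $i$ and all }t\ge0.
\end{equation}
Modulo $W$, these are the states that can be steered to zero along a trajectory shared by all modes. A layer $V/W$ is \emph{compensable} if
\begin{equation}\label{comp}
(A_i-A_j)V\subseteq W\ \text{ for all }i,j,\qquad\text{and}\qquad V\subseteq\cR(W).
\end{equation}
The first condition says that an error in the layer can be predicted during the delay. The second says that it can then be cancelled without creating new uncertainty outside $W$. The cancelling trajectory is allowed to leave $V$.

A \emph{flag} is a chain $0=W_0\subsetneq\dots\subsetneq W_r=\R^n$ of invariant subspaces. Its \emph{value} is the largest exponent of its noncompensable layers, with $\max\emptyset=-\infty$. We define
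\begin{equation}\label{star}
\lambda_\star=\min_{\text{flags}}\ \max\big\{\lambda(W_k/W_{k-1}):\ W_k/W_{k-1}\text{ is not compensable}\big\}.
\end{equation}
An invariant subspace $W\ne\R^n$ is \emph{blocked} if no layer $V/W$ is compensable. For such $W$ we set
\[
\mu(W)=\min_{V}\lambda(V/W).
\]

A \emph{greedy flag} is built from $W_0=0$ as follows. If $W_k$ is not blocked, choose $W_{k+1}$ so that $W_{k+1}/W_k$ is compensable. Otherwise, choose it so that $\lambda(W_{k+1}/W_k)=\mu(W_k)$. We will see that every greedy flag attains the minimum in \eqref{star}.

Deciding whether $W$ is blocked requires only linear algebra. Indeed, $\cR(W)/W$ is the controllable weakly unobservable subspace \cite[Ch.~7]{TSH} of the pair $(A_1,B_1)$ on $\R^n/W$ with outputs $(A_i-A_1)x+(B_i-B_1)v$ modulo $W$. It remains to compute the largest invariant subspace $V$ that satisfies \eqref{comp}.

\subsection{Predictor-Based Design via Layer Predictors}
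We first embed each compensable layer in a controllable time-invariant system. The construction is the usual one for output-nulling subspaces.

\begin{lemma}[Time-invariant model of a compensable layer]\label{model}
Let $V/W$ be compensable, and let the columns of $J$ form a basis of $V$ modulo $W$. There exist matrices $Y,H,G$ and a controllable pair
\[
F=\begin{bmatrix}F^{11}&F^{12}\\0&F^{22}\end{bmatrix},\qquad N=\begin{bmatrix}N^1\\N^2\end{bmatrix}
\]
such that, for all $i$, columnwise modulo $W$,
\begin{equation}\label{cong}
A_i[J\ \ Y]+B_i[0\ \ H]\equiv[J\ \ Y]F,\qquad B_iG\equiv[J\ \ Y]N .
\end{equation}
(The blocks associated with $Y$ may be empty.)
\end{lemma}

\begin{proof}
Work modulo $W$ and write $\cR=\cR(W)/W$. Call $(x,v)\in\cR\times\R^m$ admissible if $A_ix+B_iv$ is independent of $i$ and lies in $\cR$. Admissible pairs form a linear space, which contains $(x,0)$ for all $x\in V/W$ by \eqref{comp}. Along a compactly supported solution of \eqref{common}, a time shift shows that $y(t)\in\cR$. Hence $\dot y(t)\in\cR$, and $(y(t),v(t))$ is admissible. In particular, every $x\in\cR$ belongs to an admissible pair.

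Extend $J$ to a basis $[J\ \ Y]$ of $\cR$. Choose each column of $H$ to form an admissible pair with the corresponding column of $Y$, and let the columns of $G$ span $\{v:(0,v)\text{ is admissible}\}$. Then \eqref{cong} defines $F$ and $N$, and $F$ is block triangular because $V$ is invariant. Along the solutions above, write $y=[J\ \ Y]z$. Then $v=[0\ \ H]z+Gw$ for some smooth $w$, and $\dot z=Fz+Nw$. Every $z(0)$ can thus be steered to zero, so $(F,N)$ is controllable.
\end{proof}

Fix a flag, and let the columns of $J_k$ form a basis of $W_k$ modulo $W_{k-1}$. Let $\cK$ be the set of indices of its compensable layers, and apply Lemma~\ref{model} for each $k\in\cK$. For these $k$, the controller has a state $\eta_k$ and an auxiliary input $w_k$, with
\begin{equation}\label{eta}
\dot\eta_k(t)=F_k^{22}\eta_k(t)+N_k^2w_k(t-D),\qquad \eta_k(0)=0,\quad w_k=0\text{ on }[-D,0).
\end{equation}
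From the measured state it computes the coordinates $E_1,\dots,E_r$ defined by
\begin{equation}\label{coord}
X-\sum_{k\in\cK}Y_k\eta_k=\sum_{k=1}^rJ_kE_k .
\end{equation}
With $Z_k=(E_k,\eta_k)$ for $k\in\cK$, the control law is
\begin{align}
P_k(t)&=e^{F_kD}Z_k(t)+\int_{t-D}^te^{F_k(t-\theta)}N_kw_k(\theta)\,d\theta,\qquad w_k(t)=K_kP_k(t),\label{pred}\\
U(t)&=\sum_{k\in\cK}\big([0\ \ H_k]+G_kK_k\big)P_k(t).\label{law}
\end{align}
Like the averaging design of \cite{KB}, this law adds up several predictor feedbacks. Here there is one for each compensable layer, instead of one for each mode.

\section{Stability Analysis}\label{s3}

\subsection{Stability Under \eqref{law}}
\begin{theorem}\label{T1}
Let $\gamma\in\R$ exceed the value of the chosen flag. For $k\in\cK$, choose $K_k$ so that all eigenvalues of $F_k+N_kK_k$ have real part less than $\gamma$. Then, for every $D>0$, the closed-loop system \eqref{sys}, \eqref{eta}--\eqref{law} satisfies \eqref{rate} for some $\rho$, and the controller variables obey a bound of the same form. In particular, $\Lambda(D)\le\lambda_\star$ for every $D>0$.
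\end{theorem}

The gains and the rate do not depend on the delay, although the overshoot $\rho$ does.

\subsection{Limits of Stabilization Under All Causal Laws}
Our main result is the converse.

\begin{theorem}\label{T2}
There exists $D_0>0$, depending only on $n,p,\tau_d,\bar\tau_d$, such that for each blocked subspace $W$ there is a constant $C$ with the following property. Let $D>D_0$, and fix any causal law and any $U_0$. For every $X_0$ outside at most one translate of $W$, there exists $\sigma\in\cS$ with
\begin{equation}\label{lower}
\limsup_{t\to\infty}\frac1t\ln\Omega(t)\ \ge\ \mu(W)-C\,\frac{\ln(2+D)}{D-D_0}.
\end{equation}
Moreover,
\begin{equation}\label{minmax}
\lambda_\star=\max_{W\ \mathrm{blocked}}\mu(W),
\end{equation}
and, for some constant $C$,
\begin{equation}\label{two}
\lambda_\star-C\,\frac{\ln(2+D)}{D-D_0}\ \le\ \Lambda(D)\ \le\ \lambda_\star\qquad\text{for all }D>D_0 .
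\end{equation}
If $\tau_d=0$, then $D_0$ may be any positive number, with $C$ depending on the choice.
\end{theorem}

A flag therefore certifies what can be achieved, a blocked subspace certifies what cannot, and the two bounds meet.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(i)] Some negative rate is attainable at every delay if and only if there is a flag in which every layer is compensable or has negative exponent.
\item[(ii)] If $\lambda_\star>0$, then for all sufficiently large $D$ every causal law has a closed-loop solution with positive growth exponent.
\item[(iii)] Fix $D>D_0$, or any $D>0$ if $\tau_d=0$. Then $\Lambda(D)=-\infty$ if and only if there is a flag in which every layer is compensable.
\item[(iv)] If the $A_i$ are not all equal and have no invariant subspace other than $0$ and $\R^n$, then $\Lambda(D)\to\lambda(\R^n)$ as $D\to\infty$, whatever the $B_i$.
\end{enumerate}
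\end{corollary}

Parts (i)--(iii) follow directly from the two theorems. In (iv), the only flag has a single layer, which violates \eqref{comp}. The hypothesis of (iv) holds for generic families.

\subsection{Stabilization Under Markov Switching}
Now let $\sigma$ be an irreducible continuous-time Markov chain on $\{1,\dots,p\}$, and consider measurable causal laws. Write $\E_i$ for the expectation given $\sigma(0)=i$. Define the mean-square versions of $\Lambda$, $\lambda$, $\mu$, and $\lambda_\star$ by replacing $\Omega(t)$ on the left of \eqref{rate} with $\max_i(\E_i\Omega(t)^2)^{1/2}$, and the supremum in \eqref{exp} with $\max_i(\E_i|\Phi_\sigma(T)|_{V/W}^2)^{1/2}$.

\begin{theorem}\label{T3}
With these definitions, Theorem~\ref{T1} and identity \eqref{minmax} hold in mean square. For every $D_0>0$, so does \eqref{two}, with a constant $C$ depending on $D_0$.
\end{theorem}

Compensable layers and blocked subspaces do not depend on the switching model. Knowing the transition rates therefore changes the exponents in \eqref{star}, but does not enlarge the part of the dynamics that can be compensated.

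\subsection{Proof of Theorem~\ref{T1}}
The closed loop is a linear system of differential and Volterra equations. It is well posed, and by Gronwall's inequality $X,\eta_k,P_k,w_k$ are bounded on $[0,2D]$ by a multiple of $\Omega(0)$, uniformly in $\sigma$. In this proof, constants may depend on $D$.

Let $t\ge D$. Since $F_k$ is block triangular, the second block of $P_k(t-D)$ equals $\eta_k(t)$. Hence
\[
U(t-D)=\sum_{k\in\cK}\big(H_k\eta_k(t)+G_kw_k(t-D)\big).
\]
Differentiating \eqref{coord} gives $\sum_kJ_k\dot E_k=\sum_k\psi_k$, where $\psi_k=A_\sigma J_kE_k$ for $k\notin\cK$, and
\[
\psi_k=A_\sigma(J_kE_k+Y_k\eta_k)+B_\sigma\big(H_k\eta_k+G_kw_k(t-D)\big)-Y_k\dot\eta_k\qquad\text{for }k\in\cK .
\]
By \eqref{cong} and \eqref{eta}, the latter equals $J_k\big(F_k^{11}E_k+F_k^{12}\eta_k+N_k^1w_k(t-D)\big)$ modulo $W_{k-1}$. Thus $\psi_k\in W_k$ for every $k$, and the closed loop is the cascade
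\[
\dot E_k=A^{(k)}_\sigma E_k+d_k\quad(k\notin\cK),\qquad
\dot Z_k=F_kZ_k+N_kw_k(t-D)+d_k\quad(k\in\cK).
\]
Here $A_i^{(k)}$ is the map induced by $A_i$ on $W_k/W_{k-1}$, and $d_k(t)$ is a linear combination, with bounded coefficients, of $E_j(t)$, $\eta_j(t)$, and $w_j(t-D)$ for $j>k$.

We argue by descending induction on $k$, so we may assume that $|d_k(t)|\le Ce^{\gamma t}\Omega(0)$. If $k\notin\cK$, the layer has exponent less than $\gamma$. Variation of constants and the open-loop estimate \eqref{up} below then give a bound of the same form for $E_k$. If $k\in\cK$, then for $t\ge D$,
\[
\dot P_k=(F_k+N_kK_k)P_k+e^{F_kD}d_k,\qquad
Z_k(t+D)=P_k(t)+\int_t^{t+D}e^{F_k(t+D-\theta)}d_k(\theta)\,d\theta .
\]
The first equation gives the bound for $P_k$ and $w_k$, and the second gives it for $Z_k$. Estimate \eqref{rate} now follows from \eqref{coord} and \eqref{law}. \qed

\subsection{Proof of Theorem~\ref{T2}}
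Two solutions whose switching signals separate at time $t$ receive the same input until $t+D$. If the signals merge again, the difference of the solutions evolves in open loop, and it can be amplified by about $e^{\mu(W) D}$ (Lemmas~\ref{signals} and~\ref{growth}). When $W$ is blocked, the law cannot remove this difference without making one of the two solutions sensitive to the switching again (Lemma~\ref{detect}). Lemmas~\ref{spread} and~\ref{prop} turn these facts into a step that can be iterated.

Fix $b\in(\tau_d,\bar\tau_d)$. From now on, $c,C,\kappa$ denote positive constants that may change from line to line. They never depend on $D$, on the law, or on the solution. The restriction of a signal in $\cS$ to $[0,u)$ is \emph{complete} if its last interval of constancy has length in $[\tau_d,\bar\tau_d]$. A complete restriction can be followed by any signal in $\cS$ that starts in a mode other than its last one.

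\begin{lemma}[Modification of switching signals]\label{signals}
There exist $L\ge b$ and $N_0$, depending only on $b,\tau_d,\bar\tau_d$, with $L=4b$ if $\tau_d=0$, such that the following hold for $\sigma,\sigma'\in\cS$ and $t\ge0$.
\begin{enumerate}
\item[(i)] The restriction of $\sigma$ to $[0,t_1)$ is complete for some $t_1\in(t,t+b]$. For any mode $j$ and any $u\ge t+L-b$, the restriction to $[0,t)$ extends to a complete one on $[0,u)$ whose last mode is not $j$. If $\sigma=\sigma'$ on $[t,\infty)$, the same extension serves for both.
\item[(ii)] If $\sigma=\sigma'$ on $[0,t)$ and $u\ge t+L$, there are signals $\sigma=\sigma^0,\dots,\sigma^{N_0}=\sigma'$ in $\cS$, all equal on $[0,t)$, such that the restrictions of any two consecutive ones to $[0,u)$ have a common admissible continuation.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $t_1$ be the smaller of $t+b$ and the first switching time after $t$. Fill $[t_1,u)$ with $k$ intervals that alternate between two modes and have lengths in $[b',b]$, where $b'=(\tau_d+b)/2$. The conditions on the first and last modes can be met by prescribing the parity of $k$. For either parity, the sets $[kb',kb]$ cover a half-line, which contains $[2b,\infty)$ when $\tau_d=0$.

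(ii) The \emph{phase} $(i,a)$ of a restriction to $[0,u)$ consists of the mode and the length of its last interval. By (i), every phase with $0<a\le b$ is realized by a signal equal to $\sigma$ on $[0,t)$. Phases $(i,a)$ and $(i,a')$ have a common continuation if $a,a'\ge\tau_d$ or if $|a-a'|<\bar\tau_d-\tau_d$: switch as soon as both lengths are at least $\tau_d$. Phases $(i,b)$ and $(j,a')$ with $j\ne i$ have one if $a'<\bar\tau_d-\tau_d$: continue in mode $j$ for a time in $(\tau_d,\bar\tau_d-a')$. A bounded number of these moves links any phase $(i,a)$ to $(i,b)$, and $(i,b)$ to $(j,b)$.
\end{proof}

Let $\cA$ be the real unital algebra generated by the $A_i$. A \emph{tour} from $i$ to $j$ is a piece of signal that runs $n^2$ times through $1,\dots,p$, preceded by $i$ if $i\ne1$ and followed by $j$ if $j\ne p$, with all durations in $[b',b]$. Its length is at most $\ell=(pn^2+2)b$.

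For fixed $i,j$, \emph{the transition matrices of the tours span $\cA$}. Indeed, by analyticity their span contains the same product of exponentials at all real durations, and hence its derivatives at zero. These include all products of at most $n^2$ of the $A_i$, which span $\cA$ because $\dim\cA\le n^2$.

On any layer, define the norms
\[
|x|_{T,i}=\sup_{\sigma\in\cS,\ \sigma(0)=i}|\Phi_\sigma(T)x|,\qquad |x|_T=\max_i|x|_{T,i}.
\]
Parts (i) and (ii) of the next lemma are versions of classical facts \cite{Bar,Wirth,CMS}.

\begin{lemma}[Open-loop growth]\label{growth}
\begin{enumerate}
\item[(i)] On any layer, $|Qx|_T\le C|Q|\,|x|_{T,i}$ for all $Q\in\cA$, $T\ge0$, and $i$.
\item[(ii)] The exponent $\lambda$ of a layer is the largest exponent of its composition factors, and on that layer
\begin{equation}\label{up}
|\Phi_\sigma(t,s)|\le C(1+t-s)^ne^{\lambda(t-s)},\qquad t\ge s\ge0,\ \sigma\in\cS .
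\end{equation}
\item[(iii)] Let $W$ be invariant. If every layer $V/W$ has exponent at least $\mu$, then on $\R^n/W$
\begin{equation}\label{low}
|x|_{T,i}\ge c(1+T)^{-\kappa}e^{\mu T}|x|\qquad\text{for all $x$, $T\ge0$, and $i$.}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Given $\sigma$, pick $j\ne\sigma(0)$ and expand $Q$ in a fixed basis of $\cA$ consisting of matrices $Q_l$ of tours from $i$ to $j$. Each such tour followed by $\sigma$ is a signal in $\cS$. Changing the final time by at most $\ell$ changes norms by a bounded factor, so $|\Phi_\sigma(T)Q_lx|\le C|x|_{T,i}$.

(ii) Consider first a simple layer, i.e., one without nontrivial invariant subspaces, and let $g(T)=\sup_\sigma|\Phi_\sigma(T)|$ on it. Every tail of a signal in $\cS$ is also the tail, from a time at most $\tau_d$, of a signal in $\cS$. Hence $|\Phi_\sigma(s+T,s)|\le Cg(T)$, and $g(T+T')\le Cg(T)g(T')$.

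By simplicity and compactness, any unit vector is mapped to any other by some $Q\in\cA$ with $|Q|\le C$. So (i) gives $|x|_{T,1}\ge cg(T)|x|$. Follow a nearly extremal signal on $[0,T)$ and use Lemma~\ref{signals}(i) to allow a start in mode $1$ at time $T+L$. This yields $g(T+T')\ge cg(T)g(T')$. Thus $\ln g$ is locally bounded and additive up to a bounded error, and therefore
\begin{equation}\label{simple}
ce^{\lambda T}|x|\le|x|_T\le Ce^{\lambda T}|x|\qquad\text{on a simple layer with exponent }\lambda .
\end{equation}
For a general layer, a composition series makes the dynamics block triangular. Variation of constants gives \eqref{up} with the largest exponent of the factors. The exponent of the layer is clearly at least that of each factor.

(iii) We may take $W=0$. Write $f\lesssim g$ for $f\le C(1+T)^\kappa g$. By (i), it suffices to prove $e^{\mu T}|x|\lesssim|x|_T$ on each invariant subspace $V$, which we do by induction on $\dim V$. Let $V\ne0$, let $\lambda=\lambda(V)\ge\mu$, and let $0=V_0\subset V_1\subset\dots\subset V$ be a composition series.

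The image of $\cA$ acting on the direct sum of the factors is a semisimple algebra, and factors with different exponents are not isomorphic. Hence some element of $\cA$ induces the identity on the factors with exponent $\lambda$, and zero on the others. A polynomial $\pi$ in this element has the same action on the factors and is a projection on $V$. We claim that
\begin{equation}\label{pi}
e^{\lambda T}|y|\lesssim|y|_T\qquad\text{for }y\in\pi V_k,
\end{equation}
and argue by induction on $k$. If $V_k/V_{k-1}$ has exponent less than $\lambda$, then $\pi V_k=\pi^2V_k=\pi V_{k-1}$. Otherwise, write $y=y'+y''$, with $y'\in\pi V_{k-1}=\pi V_k\cap V_{k-1}$ and $y''$ in a fixed complement of this space in $\pi V_k$. Applying \eqref{simple} to the class of $y$ in $V_k/V_{k-1}$ gives $e^{\lambda T}|y''|\le C|y|_T$. By \eqref{up}, $|y''|_T\lesssim|y|_T$, and so $|y'|_T\lesssim|y|_T$. The induction hypothesis for $y'$ proves \eqref{pi}.

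The subspace $V'=\{x\in V:\pi Qx=0\text{ for all }Q\in\cA\}$ is invariant, and $V'\ne V$. Write $x\in V$ as $x'+x''$, with $x'\in V'$ and $x''\perp V'$. For a basis $(Q_l)$ of $\cA$, \eqref{pi} and (i) give
\[
e^{\lambda T}|x''|\le Ce^{\lambda T}\max_l|\pi Q_lx|\lesssim\max_l|\pi Q_lx|_T\lesssim|x|_T .
\]
By \eqref{up} again, $|x'|_T\lesssim|x|_T$. The induction hypothesis for $V'$ gives $e^{\mu T}|x'|\lesssim|x|_T$, and the two estimates prove the assertion for $V$.
\end{proof}

Now fix a blocked subspace $W$ and put $\mu=\mu(W)$. The class $x$ of $X$ modulo $W$ satisfies \eqref{sys} with the induced matrices. We keep the notation $A_i$, $B_i$, $\R^n$ for this quotient system, in which the zero subspace is blocked.

For a locally absolutely continuous function $x$ and a locally square-integrable function $v$, define the \emph{defect}
\[
\Delta_{x,v}(\theta)=\sum_{i=1}^p\min\big\{\|x-y\|_{L^2[\theta,\theta+b]}:\ \dot y=A_iy+B_iv\text{ on }[\theta,\theta+b]\big\}.
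\]
This is a seminorm in $(x,v)$. It vanishes exactly when $(x,v)$ is a trajectory of every mode on $[\theta,\theta+b]$.

\begin{lemma}[Suppressing an error creates a defect]\label{detect}
There is a linear map $\Gamma$ on $\R^n$, whose kernel contains no nonzero invariant subspace, with the following property. Let $(z,v)$ be a pair as above with $\int_\theta^\infty e^{-\gamma t}|z(t)|\,dt<\infty$ for some $\gamma<\mu$. Suppose that $v=0$ and $\dot z=A_jz$ on $[\theta,\theta+b]$, for some $j$. Then
\begin{equation}\label{det}
|\Gamma z(\theta)|\le C\sum_{k\ge0}(1+k)^\kappa e^{-\mu kb/2}\,\Delta_{z,v}(\theta+kb/2).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Construction of $\Gamma$.} Let $M(s)$ be the polynomial matrix with block rows $[sI-A_i\ \ -B_i]$, $i=1,\dots,p$, and let $\iota x=(x,\dots,x)$, with $p$ copies. Take a Smith form $\Theta(s)M(s)\Xi(s)$, with $\Theta$ and $\Xi$ unimodular. Let $\Theta_\nu=(\Theta_{\nu1},\dots,\Theta_{\nu p})$ be row $\nu$ of $\Theta$, and let $q_\nu$ be the diagonal entry in row $\nu$ of the Smith form, with $q_\nu=0$ for a zero row. Then $\Theta_\nu M$ is $q_\nu$ times a polynomial row.

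Consider the following finite set of triples $(\nu,\zeta,l)$. If $q_\nu\ne0$, then $\zeta$ is any root of $q_\nu$ with $\operatorname{Re}\zeta\ge\mu$, and $l\ge0$ is any integer below its multiplicity. If $q_\nu=0$, then $\zeta=\mu$ and $0\le l\le\deg\Theta_\nu$. For each triple, define row vectors
\[
\varphi_i(t)=\Theta_{\nu i}\big(-\tfrac{d}{dt}\big)\big[t^le^{-\zeta t}\big],\qquad \varphi=\sum_i\varphi_i .
\]
They satisfy $|\varphi_i|+|\dot\varphi_i|\le C(1+t)^\kappa e^{-\mu t}$. Since $q_\nu(-\frac d{dt})$ annihilates $t^le^{-\zeta t}$, we have
\begin{equation}\label{adj}
\sum_i(\dot\varphi_i+\varphi_iA_i)=0,\qquad\sum_i\varphi_iB_i=0 .
\end{equation}
Also, $\varphi(0)x=(-\frac{d}{ds})^l[\Theta_\nu(s)\iota x]_{s=\zeta}$. Let $\Gamma x$ consist of all the numbers $\varphi(0)x$ and all the vectors $(A_i-A_1)x$.

\emph{The kernel.} Suppose that a nonzero invariant subspace lies in $\ker\Gamma$. The $A_i$ agree on it, so its complexification contains a vector $x\ne0$ with $A_ix=\zeta_0x$ for all $i$. The space $V=\operatorname{span}\{\operatorname{Re}x,\operatorname{Im}x\}$ is invariant and has exponent $\operatorname{Re}\zeta_0$. Hence $\operatorname{Re}\zeta_0\ge\mu$.

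All the numbers $\varphi(0)x$ vanish. Therefore $\Theta_\nu\iota x=0$ when $q_\nu=0$, and otherwise $\Theta_\nu\iota x/q_\nu$ has no pole in $\operatorname{Re}s\ge\mu$. By the Smith form, $\iota x=M(s)h(s)$ for a rational vector $h$ without a pole at $\zeta_0$. Let $q$ be a common denominator of $h$ with $q(\zeta_0)=1$. Since $M(s)(x,0)=(s-\zeta_0)\iota x$, the polynomial vector
\[
f(s)=q(s)\big[(x,0)-(s-\zeta_0)h(s)\big]
\]
satisfies $Mf=0$ and $f(\zeta_0)=(x,0)$. Take a smooth, compactly supported function $\chi$ that equals $1$ near $0$. Then $(y,v)=f(\frac d{dt})[\chi(t)e^{\zeta_0t}]$ is a compactly supported complex solution of \eqref{common} with $y(0)=x$. Its real and imaginary parts show that $V\subseteq\cR(0)$. So $V$ is compensable, contradicting that $0$ is blocked.

\emph{The estimate.} We may take $\theta=0$. Put $r_i=\dot z-A_iz-B_iv$. On $[0,b]$ we have $r_i(t)=(A_i-A_j)e^{A_jt}z(0)$. The defect $\Delta_{z,v}(0)$ is a seminorm in $z(0)$, and these functions vanish on its kernel. Since the dimension is finite,
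\begin{equation}\label{first}
\max_i\sup_{0\le t\le b}|(A_i-A_j)z(t)|\le C\Delta_{z,v}(0).
\end{equation}
This bounds the components $(A_i-A_1)z(0)$ of $\Gamma z(0)$.

For the other components, \eqref{adj} gives $\frac d{dt}(\varphi z)=\sum_i\varphi_ir_i$. Let $\chi_k$, $k\ge-1$, be translates of one smooth function, supported in $[kb/2,kb/2+b]$ and summing to $1$ on $[0,\infty)$. Because $\varphi z$ is integrable, integration by parts in the partial sums gives
\[
-\varphi(0)z(0)=\sum_{k\ge-1}\sum_i\int_0^\infty\chi_k\varphi_ir_i\,dt .
\]
The term $k=-1$ is bounded by \eqref{first}. For $k\ge0$, let $y$ be the minimizer for mode $i$ in $\Delta_{z,v}(kb/2)$. On the support of $\chi_k$ we have $r_i=\frac d{dt}(z-y)-A_i(z-y)$, so the integral equals
\[
-\int\Big(\tfrac d{dt}(\chi_k\varphi_i)+\chi_k\varphi_iA_i\Big)(z-y)\,dt .
\]
The Cauchy--Schwarz inequality gives \eqref{det}.
\end{proof}

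Set $D_0=2L+\ell+3b$. If $\tau_d=0$, this is a fixed multiple of $b$, so it can be made arbitrarily small. Fix $D>D_0$ and a causal law.

A \emph{run} $\alpha$ is a choice of initial data and of a signal in $\cS$. It determines the quotient state $x^\alpha$, the delayed input $v^\alpha(t)=U(t-D)$, their defect $\Delta^\alpha$, and the norm $\Omega^\alpha$. Let $\cC(\alpha,t)$ be the set of runs with the same initial data as $\alpha$ and the same signal on $[0,t)$. By causality, \emph{all runs in $\cC(\alpha,t)$ have the same delayed input on $[0,t+D]$}. Define the \emph{spread}
\[
s(\alpha,t)=\sup\big\{|x^\beta(u)-x^{\beta'}(u)|:\ \beta,\beta'\in\cC(\alpha,t),\ u\in[t+L,t+L+b]\big\}.
\]

\begin{lemma}[Properties of the spread]\label{spread}
\begin{enumerate}
\item[(i)] $c\,\Delta^\alpha(t+L)\le s(\alpha,t)\le C\,\Omega^\alpha(t)$.
\item[(ii)] There exist $u\in[t+L,t+L+b]$ and $\beta,\beta'\in\cC(\alpha,t)$, whose signals agree on $[u,\infty)$, such that $|x^\beta(u)-x^{\beta'}(u)|\ge c\,s(\alpha,t)$.
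\end{enumerate}
\end{lemma}

\begin{proof}
(i) The upper bound follows from Gronwall's inequality on $[t,t+L+b]$, since $L+b\le D$. For each $i$, Lemma~\ref{signals}(i) gives a run $\beta\in\cC(\alpha,t)$ that is in mode $i$ throughout $[t+L,t+L+b)$. Using $y=x^\beta$ in the definition of the defect gives the lower bound.

(ii) Take two runs and a time $u$ that realize half of the supremum, and join their signals by the chain of Lemma~\ref{signals}(ii). For some consecutive pair, the states at time $u$ are at least $s(\alpha,t)/(2N_0)$ apart. Give this pair a common continuation after $u$.
\end{proof}

Call initial data \emph{slow} if every run from them satisfies $\limsup_{t\to\infty}t^{-1}\ln|x(t)|<\mu$.

\begin{lemma}[Propagation across one delay interval]\label{prop}
Let $\beta,\beta'$ be runs from slow, possibly different, initial data. Suppose that their delayed inputs agree on $[0,t+D]$ and that their signals agree on $[u,\infty)$, where $t\le u\le t+L+b$. Then there exist $\alpha\in\cC(\beta,t)\cup\cC(\beta',t)$ and $h\ge D-D_0$ such that
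\[
s(\alpha,t+h)\ge(2+h)^{-C}e^{\mu h}\,|x^\beta(u)-x^{\beta'}(u)| .
\]
\end{lemma}

\begin{proof}
We replace both signals after $u$ by a new common continuation, and call the resulting runs $\alpha_1\in\cC(\beta,t)$ and $\alpha_2\in\cC(\beta',t)$. Whatever this continuation is, the delayed inputs on $[0,t+D]$ do not change. Hence $z=x^{\alpha_1}-x^{\alpha_2}$ satisfies $\dot z=A_\sigma z$ on $[u,t+D]$. The continuation has four parts.

First, by Lemma~\ref{signals}(i), extend both signals to complete ones on $[0,u+L)$ that do not end in mode $1$. Then $|z(u+L)|\ge c|z(u)|$.

Second, let $T=t+D-\ell-2b-(u+L)$, so that $D-D_0\le T\le D$. For a time $T$, follow a signal that starts in mode $1$ and realizes half of $|z(u+L)|_{T,1}$. Complete it within an additional time $b$.

Third, append a tour that starts in a mode other than the current one and ends in mode $2$. Let $Q_l$ be the matrices of finitely many such tours that span $\cA$. The function $\max_l|\Gamma Q_lx|$ is a norm, because its null space is an invariant subspace of $\ker\Gamma$. So, by \eqref{low}, the tour can be chosen such that at its final time $\theta\in[t+D-\ell-2b,\,t+D-b]$,
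\begin{equation}\label{amp}
|\Gamma z(\theta)|\ge c(1+D)^{-\kappa}e^{\mu D}|z(u)| .
\end{equation}

Fourth, stay in mode $1$ on $[\theta,\theta+b)$, and then continue in any admissible way.

Since $\theta+b\le t+D$ and the initial data are slow, Lemma~\ref{detect} applies to $(z,v^{\alpha_1}-v^{\alpha_2})$. With $t_k=\theta-L+kb/2$, it combines with Lemma~\ref{spread}(i) to give
\[
|\Gamma z(\theta)|\le C\sum_{k\ge0}(1+k)^\kappa e^{-\mu kb/2}\big(s(\alpha_1,t_k)+s(\alpha_2,t_k)\big).
\]
Because $\sum_k(1+k)^{-2}<\infty$, there exist $k$ and $\alpha\in\{\alpha_1,\alpha_2\}$ with
\[
s(\alpha,t_k)\ge c(1+k)^{-\kappa-2}e^{\mu kb/2}|\Gamma z(\theta)| .
\]
The number $h=t_k-t$ lies in $[D+kb/2-D_0,\,D+kb/2]$. Thus $1+k$ and $1+D$ are at most $C(2+h)$, and $e^{\mu(D+kb/2)}\ge ce^{\mu h}$. The assertion follows from \eqref{amp}, after absorbing constants into a power of $2+h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
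By Lemmas~\ref{spread}(ii) and~\ref{prop}, there is a constant $C_1$ with the following property. For each run $\alpha$ from slow initial data and each $t\ge0$, there exist $\alpha'\in\cC(\alpha,t)$ and $h\ge D-D_0$ with
\begin{equation}\label{step}
s(\alpha',t+h)\ge(2+h)^{-C_1}e^{\mu h}s(\alpha,t)\ge e^{\gamma h}s(\alpha,t),\qquad
\gamma=\mu-C_1\frac{\ln(2+D)}{D-D_0}.
\end{equation}
The second inequality holds because $\ln(2+h)/h$ is decreasing.

Fix $U_0$. Suppose that two initial states, distinct modulo $W$, both satisfy $\limsup t^{-1}\ln\Omega(t)<\gamma$ for every $\sigma\in\cS$. Both sets of initial data are then slow. Apply Lemma~\ref{prop} to them, with a common signal and $t=u=0$. This gives a run $\alpha_0$ from one of them and a time $t_0$ with $s(\alpha_0,t_0)>0$. Iterating \eqref{step}, we obtain times $t_k\uparrow\infty$ and runs $\alpha_{k+1}\in\cC(\alpha_k,t_k)$ with
\[
s(\alpha_k,t_k)\ge e^{\gamma(t_k-t_0)}s(\alpha_0,t_0).
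\]
There is a signal in $\cS$ that agrees with that of $\alpha_k$ on $[0,t_k)$ for every $k$. Let $\alpha$ be its run. By causality and Lemma~\ref{spread}(i),
\[
\Omega^\alpha(t_k)=\Omega^{\alpha_k}(t_k)\ge c\,s(\alpha_k,t_k).
\]
So $\alpha$ has growth exponent at least $\gamma$, a contradiction. This proves \eqref{lower}.

By \eqref{lower} and Theorem~\ref{T1}, every blocked $W$ satisfies $\mu(W)\le\liminf_{D\to\infty}\Lambda(D)\le\lambda_\star$. Conversely, the value of a greedy flag is the maximum of $\mu(W_k)$ over its blocked members, and this value is at least $\lambda_\star$. This proves \eqref{minmax} and the optimality of greedy flags. Finally, \eqref{two} follows from Theorem~\ref{T1} and from \eqref{lower} applied to a maximizer in \eqref{minmax}. If no subspace is blocked, then $\lambda_\star=-\infty$ and Theorem~\ref{T1} suffices.
\end{proof}

\subsection{Proof of Theorem~\ref{T3}}
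Let $b=D_0/5$. Write $\cF_t$ for the history of the chain up to time $t$, and $\|\xi\|=(\E|\xi|^2)^{1/2}$.

\emph{Step 1: open-loop growth and the upper bound.} For all modes $i,j$, all $Q\in\cA$, and all nonnegative quadratic forms $f$ on $\cA$,
\begin{equation}\label{gram}
f(Q)\le C|Q|^2\int_0^b\E_i\big[f(\Phi_\sigma(u))\one_{\{\sigma(u)=j\}}\big]\,du .
\end{equation}
To see this, take a path from $i$ to $j$ in the transition graph that contains every sequence of $n^2$ modes as a subsequence. When $u$ is also integrated over, the durations spent along this path up to time $u$ have a positive density on an open set. By the analyticity argument used for tours, the integral in \eqref{gram} is positive whenever $f$ is the square of a nonzero linear functional on $\cA$. Compactness gives \eqref{gram} for such squares, and hence for their sums.

Redefine $|x|_{T,i}=(\E_i|\Phi_\sigma(T)x|^2)^{1/2}$. Taking $f(Q)=|Qx|_{T,j}^2$ in \eqref{gram} and using the Markov property gives Lemma~\ref{growth}(i). On a simple layer, let $g(T)=\max_{|x|=1}|x|_T$. As before, $|x|_{T,i}\ge cg(T)|x|$ for every $i$, and conditioning on $\cF_T$ gives $cg(T)g(T')\le g(T+T')\le g(T)g(T')$. Thus \eqref{simple} holds. Variation of constants and Minkowski's inequality give Lemma~\ref{growth}(ii), with $\E[|\Phi_\sigma(t,s)|^2\mid\cF_s]^{1/2}$ on the left of \eqref{up}. The proof of part (iii) used only these facts and the triangle inequality, so \eqref{low} holds too. The proof of Theorem~\ref{T1} now applies with $\|\cdot\|$ in place of $|\cdot|$, because each $d_k$ is adapted.

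For the lower bound, pass to the quotient by a blocked subspace $W$, let $\mu=\mu(W)$, and fix $D>D_0$. Lemma~\ref{detect} remains valid: its proof uses exponents only on subspaces where all $A_i$ agree, and there the two definitions coincide. Let $I(\theta)$ be the event that $\sigma$ does not jump in $(\theta,\theta+b]$. Its conditional probability given $\cF_\theta$ is at least $c$. Condition on $\cF_T$, apply \eqref{gram} to the forms $Q\mapsto|\Gamma Qy|^2$, and use \eqref{low}. This gives
\begin{equation}\label{ampM}
\int_T^{T+b}\E_i\big[|\Gamma\Phi_\sigma(\theta)x|^2\one_{I(\theta)}\big]\,d\theta\ge c(1+T)^{-2\kappa}e^{2\mu T}|x|^2 .
\end{equation}

\emph{Step 2: the spread controls the defect.} Fix a law, initial data, and an initial mode. Given $t$, let $\tilde\sigma$ be a copy of the chain that equals $\sigma$ up to time $t$ and is conditionally independent of it afterwards. Let $z=x-\tilde x$ be the difference of the two states. The two delayed inputs agree on $[0,t+D]$. Define
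\[
s(t)^2=\E\int_{t+b}^{t+3b}\one_{\{\sigma(u)=\tilde\sigma(u)\}}|z(u)|^2du .
\]
We claim that the defect $\Delta$ of the run driven by $\sigma$ satisfies
\begin{equation}\label{defM}
\|\Delta(t+b)\|^2\le C\,\E\int_{t+b}^{t+2b}|z(u)|^2du\le Cs(t)^2 .
\end{equation}
Given the whole path $\sigma$, the event that $\tilde\sigma=i$ throughout $[t+b,t+2b]$ has probability at least $c$. On this event, $\tilde x$ can be used as $y$ in the $i$-th term of the defect. This proves the first inequality.

For the second, suppose first that the transition $i\to j$ has rate $a_{ij}>0$. Sum $|z(u)|^2$ over the times $u\in[t+b,t+2b]$ at which $\sigma$ jumps from $i$ to $j$ while $\tilde\sigma(u)=j$. By the compensation formula for jumps, this sum has expectation
\begin{equation}\label{jump}
a_{ij}\,\E\int_{t+b}^{t+2b}\one_{\{\sigma(u)=i,\ \tilde\sigma(u)=j\}}|z(u)|^2du .
\end{equation}
After each such jump, with conditional probability at least $c$, neither chain jumps again before $t+3b$. At most one jump has this property. If it occurs at time $u$, then $\sigma=\tilde\sigma$ and $|z|\ge c|z(u)|$ on $[t+2b,t+3b]$. Hence \eqref{jump} is at most $Cs(t)^2$.

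For general pairs of modes and $u\ge t+b$, put
\[
m_{ij}(u)=\E\big[|z(u)|^2\mid\cF_t,\ \sigma(u)=i,\ \tilde\sigma(u)=j\big]^{1/2}.
\]
Each conditioning event has probability at least $c$ given $\cF_t$. So $\E\int_{t+b}^{t+2b}m_{ij}^2\,du\le Cs(t)^2$ if $a_{ij}>0$, and also if $i=j$, by the definition of $s(t)$. Using a third conditionally independent copy, we get $m_{ik}\le m_{ij}+m_{jk}$. Irreducibility extends the bound to all pairs, which proves \eqref{defM}.

\emph{Step 3: propagation.} Suppose that the law attains the rate $\gamma=\mu-\delta$, where $\delta>0$. Then $S=\sup_{t\ge0}e^{-\gamma t}s(t)$ is finite. Also, the states satisfy the integrability condition of Lemma~\ref{detect} almost surely, with exponent $\mu-\delta/2$.

Fix $t$ and $u\in[t+b,t+3b]$. On the event $O_u=\{\sigma(u)=\tilde\sigma(u)\}$, replace $\tilde\sigma$ after time $u$ by $\sigma$. The modified process is again a copy of the chain, so its defect has the same distribution as $\Delta$. On $O_u$, the difference of the two states now equals $\Phi_\sigma(\cdot,u)z(u)$ on $[u,t+D]$. For $\theta\in[t+D-2b,t+D-b]$, Lemma~\ref{detect}, Minkowski's inequality, and \eqref{defM} give
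\begin{align*}
\big\|\one_{O_u\cap I(\theta)}\Gamma\Phi_\sigma(\theta,u)z(u)\big\|
&\le C\sum_{k\ge0}(1+k)^\kappa e^{-\mu kb/2}s(\theta-b+kb/2)\\
&\le CSe^{\gamma t}e^{\mu D}e^{-\delta(D-D_0)}(1+1/\delta)^{\kappa+1}.
\end{align*}
Square this inequality and integrate over $\theta$. Bound the left side from below by \eqref{ampM}, applied conditionally on both chains up to time $u$, with $T=t+D-2b-u\in[D-D_0,D]$. Then integrate over $u$ and take the supremum over $t$. We obtain
\[
S\le C(1+D)^\kappa(1+1/\delta)^{\kappa+1}e^{-\delta(D-D_0)}\,S .
\]
Take $\delta=C_1\ln(2+D)/(D-D_0)$ with $C_1\ge2$, so that $1/\delta\le D$. If $C_1$ is large enough, independently of $D$, the factor in front of $S$ is less than $1$. Then $S=0$, and \eqref{defM} shows that $\Delta(\theta)=0$ almost surely, for each $\theta\ge b$ and all initial data.

Finally, take two initial states with difference $x\ne0$ in the quotient, driven by the same $U_0$ and the same chain. Their difference is $\Phi_\sigma(\cdot)x$ on $[0,D]$. For each $\theta\in[D-2b,D-b]$, Lemma~\ref{detect} gives $\Gamma\Phi_\sigma(\theta)x=0$ almost surely on $I(\theta)$. This contradicts \eqref{ampM}. Hence $\Lambda(D)\ge\mu(W)-C_1\ln(2+D)/(D-D_0)$. Relations \eqref{minmax} and \eqref{two} follow as in the last paragraph of the proof of Theorem~\ref{T2}. \qed

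\section{Examples}\label{s4}
All examples concern worst-case switching.

\subsection{The Numerical Example of \cite{KB}}
That example has the state matrices
\[
A_1=\begin{bmatrix}1&1\\1&2\end{bmatrix},\qquad
A_2=\begin{bmatrix}0.97&1.15\\1.06&2.09\end{bmatrix},\qquad
A_3=\begin{bmatrix}1.08&1.2\\1.14&2.13\end{bmatrix}.
\]
The eigenvectors of $A_1$ are the multiples of $(1,r)$ with $r^2=r+1$. Such a vector is an eigenvector of $A_2$ only if $1.15r^2-1.12r-1.06=0$, and the two equations have no common root. So Corollary~\ref{cor}(iv) applies. All traces are at least $3$, which gives $\lambda_\star\ge3/2$ by Liouville's formula. Beyond a finite delay, no causal law stabilizes this plant, even with additional inputs.

\subsection{An Unstable Plant with a Switching Actuator}
Let $0<a_1<a_2$ and consider
\[
\dot X_1=X_1+X_2,\qquad \dot X_2=-a_\sigma\big(X_2-U_1(t-D)\big)+U_2(t-D).
\]
The only nontrivial invariant subspace is the $X_1$-axis, on which the two modes agree.

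If only one of the two inputs is available, every compactly supported solution of \eqref{common} with $W=0$ vanishes. So $0$ is blocked and $\lambda_\star=1$, however close $a_1$ and $a_2$ are. The unstable motion is predictable, but any attempt to cancel it excites the uncertain actuator.

With both inputs, the choice $v_1=y_2$ makes the dynamics independent of the mode and controllable from $v_2$. Thus $\cR(0)=\R^2$, the $X_1$-axis is compensable, and $\lambda_\star\le-a_1$, however large $a_2$ is. The control law reads
\[
\dot\eta(t)=w(t-D),\qquad U_1(t)=\eta(t)+\int_{t-D}^tw(\theta)\,d\theta,\qquad U_2(t)=w(t),
\]
where $w$ is a predictor feedback for the model $\dot X_1=X_1+\eta$, $\dot\eta=w(t-D)$. For $t\ge D$, the remaining coordinate $E_2=X_2-\eta$ satisfies $\dot E_2=-a_\sigma E_2$.

\subsection{Sharpness of the Convergence Order and the Borderline Case}
Let $\beta_1=1$ and $\beta_2=-1$, and consider
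\[
\dot X_1=X_2+\beta_\sigma U(t-D),\qquad\dot X_2=U(t-D).
\]
Here $\cR(0)=0$ and all exponents are zero, so $\lambda_\star=0$. Since $X_2$ does not depend on the mode, a constant input on $[0,1)$ makes both $X_2$ and the pending input zero at time $D+1$.

Let $h=\max\{D,4\}$, and repeat the following cycle of length $D+h+1$. From its starting time $t_0$, apply $U=-X_1(t_0)/h$ on $[t_0,t_0+1)$, the opposite value on $[t_0+h,t_0+h+1)$, and zero otherwise. At the end of the cycle, $X_2$ and the pending input are again zero. The integral of $X_2$ has cancelled $X_1(t_0)$, so $|X_1|\le2|X_1(t_0)|/h$. Hence $\Lambda(D)<0$ for every $D$, and
\[
\Lambda(D)\le-\frac{\ln(D/2)}{2D+1}\qquad\text{for }D\ge4 .
\]
The order $\ln D/D$ in \eqref{two} therefore cannot be improved in general.

The scalar system $\dot X=\beta_\sigma U(t-D)$ also has $\lambda_\star=0$, but it is not stabilizable when $\bar\tau_d=\infty$ and $D\ge\tau_d$. Indeed, the delayed input on $[kD,(k+1)D)$ is fixed by the signal before time $kD$. A constant mode can then be chosen on that interval so that $|X((k+1)D)|\ge|X(kD)|$.

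\section{Conclusions and Future Work}\label{s5}
We determined the long-delay limit of the optimal rate of a linear switched system over all causal laws, for worst-case switching with $\tau_d<\bar\tau_d$ and for irreducible Markov switching in mean square. In this limit, feedback can remove the compensable layers of a flag, and the other layers of an optimal flag determine the rate through their open-loop exponents. A linear law that ignores the switching signal attains every rate above the limit. Nonlinearity and knowledge of the past modes can therefore improve the rate only by $O(\ln D/D)$.

Several questions remain. The constants in Theorems~\ref{T2} and~\ref{T3} come partly from compactness, so we do not obtain the exact largest tolerable delay when $\lambda_\star>0$. When $\lambda_\star=0$, the last two examples show that a finer criterion is needed to decide stabilizability at every delay. It would also be useful to know the smallest possible growth of the overshoot $\rho$ with $D$, and to treat output feedback.

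\end{document}
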